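# ON THE DISTANCE BETWEEN THE MINIMUM JENSEN–SHANNON DIVERGENCE ESTIMATE AND THE MAXIMUM LIKELIHOOD ESTIMATE IN ARBITRARY CATEGORICAL MODELS

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent observations from a distribution on $k$ categories, each of probability at least $\alpha>0$, and any closed model containing this distribution. Let $\Gamma_n$ be the largest Jensen–Shannon divergence between a minimum Jensen–Shannon divergence estimate and a maximum likelihood estimate. We prove that, for $1\le s\le2$,
$$\mathrm E\,\Gamma_n^{s/2}\le C\Big(\frac kn\Big)^{s/2}\min\{1,\gamma\},\qquad \gamma=\frac{k^{5/4}(\ln k)^{1/4}}{\sqrt{n\alpha}},$$
where $C$ depends only on the weight in the divergence. When $\gamma$ is below a constant, a finite model depending on $n,k,\alpha$ attains the bound up to a constant factor. For a fixed true distribution with full support, the expected variation distance between the two estimates is therefore $O(1/n)$ in every closed model containing it. No smoothness, convexity or identifiability is assumed.

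*Keywords:* Jensen–Shannon divergence, asymptotic equivalence, singular models, metric projection, quantile coupling, simulator-based inference

*Classification:* 62B10, 62F12, 94A17

## 1. INTRODUCTION

### 1.1. Background: Equivalence without regularity conditions

A simulator with categorical output defines a set of distributions whose geometry is usually unknown. The set may have corners, cross itself or be disconnected. When the Jensen–Shannon divergence (JSD) is used in place of the likelihood, one therefore wants a guarantee that does not depend on this geometry.

Corander, Remes and Koski [9, Proposition 5.2] give such a guarantee. For a correctly specified model with full supports, they show that the JSD between the minimum JSD estimate and the maximum likelihood estimate (MLE) tends to zero almost surely. Their proof compares each estimate with the true distribution. Such an argument bounds the distance between the estimates by the estimation error, of order $n^{-1/2}$, and cannot show that it is negligible relative to that error.

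Finer results are known under conditions on the model. For an identifiable smooth parametrization of full rank at an interior point, minimum divergence estimates differ from the MLE by $o_P(n^{-1/2})$, see [3], [13] and [14]. With more smoothness, the difference of order $1/n$ is the subject of Rao's second order theory [16]. The sequel [8] to [9] also draws on the conditions of [3]. The differentiability theory for $\phi$-projections in [10] assumes a twice differentiable parametrization and unique projections. At boundary points, limit laws are available when the model is approximated by a cone, see [7] and [11].

We obtain the order $1/n$ with no such conditions. We also determine how the worst case depends on the number of categories and on the smallest probability, in the range where $\gamma$ is below a constant. The results are Propositions 4.1 and 5.1. We know of no earlier bound for arbitrary models that goes below the order of the estimation error.

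### 1.2. Stability of projections

Both estimates are approximately projections of one Gaussian vector on the rescaled model. Projection on a non-convex set is discontinuous, but it is a subgradient of a convex function, and this limits its oscillation on average.

This principle is known in other fields. Carlier, Delalande and Mérigot [4] quantify it for optimal transport. Suggala and Netrapalli [17], following [2], use coordinatewise monotonicity to prove the stability of randomly tilted non-convex minimizers. Step 1 in the proof of Proposition 3.1 is a weighted version of their argument. Step 3 uses Gaussian smoothing of a maximum, as in [1]. The combination gives the optimal dependence on $k$.

Our coupling is a conditional quantile construction in the manner of [12], see also [5]. The lower bound uses random coding and the bounded fluctuations of a maximum of exponentially many independent variables, familiar from the random energy model, cf. [6].

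### 1.3. Organization of the paper

Section 2 introduces the estimates and their local expansions. Section 3 treats projections of Gaussian vectors. The upper bound is proved in Section 4 and its sharpness in Section 5. Section 6 discusses the scope of the results. Two auxiliary constructions are given in the Appendix.

## 2. CATEGORICAL MODELS AND THE TWO ESTIMATES

### 2.1. Definitions and a first bound

Let $\mathbb P$ be the set of distributions on $k\ge2$ categories, and let $D_\phi(P,Q)=\sum_iq_i\phi(p_i/q_i)$. The Kullback–Leibler divergence $D_{\rm KL}$ has $\phi(t)=t\ln t$. For a fixed weight $\pi\in(0,1)$ and $M=\pi P+(1-\pi)Q$,
$$D_{\rm JS}(P,Q)=\pi D_{\rm KL}(P,M)+(1-\pi)D_{\rm KL}(Q,M)$$
has $\phi(t)=\pi t\ln t-(\pi t+1-\pi)\ln(\pi t+1-\pi)$. We also use $V(P,Q)=\sum_i|p_i-q_i|$ and $H(P,Q)^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend at most on $\pi$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\Phi$ for the standard normal distribution function.

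For the JSD, $\phi(t)/(\sqrt t-1)^2$ extends to a continuous positive function on $[0,\infty]$. Together with the Cauchy–Schwarz inequality, this gives the standard comparisons (cf. [18])
$$D_{\rm JS}\asymp H^2,\qquad V\le2H\le C\sqrt{D_{\rm JS}}.\tag{1}$$

A *model* is a closed set $\mathbb M\subseteq\mathbb P$. The observations are i.i.d. from $P_o=(p_1,\dots,p_k)\in\mathbb M$, where $\min_ip_i\ge\alpha>0$. Their vector of counts is $N$, and $\widehat P_n=N/n$. The estimates are
$$\widehat Q_{\rm ML}\in\arg\min_{Q\in\mathbb M}D_{\rm KL}(\widehat P_n,Q),\qquad \widehat Q_{\rm JS}\in\arg\min_{Q\in\mathbb M}D_{\rm JS}(\widehat P_n,Q).$$
We define $\Gamma_n$ as the maximum of $D_{\rm JS}(\widehat Q_{\rm JS},\widehat Q_{\rm ML})$ over all choices of minimizers. Both criteria are continuous in $Q$ with values in $[0,\infty]$, so a minimizer over any set is also a minimizer over its closure. Our upper bounds therefore cover non-closed parametric models whenever the estimates exist.

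Set
$$\varepsilon_i=(np_i)^{-1/2},\qquad\varepsilon=(n\alpha)^{-1/2},\qquad\gamma=\varepsilon k^{5/4}(\ln k)^{1/4},$$
so that $\varepsilon_i\le\varepsilon$ and $\varepsilon k\le\gamma$. We represent a distribution as $Q_y$, with probabilities $p_i(1+\varepsilon_iy_i)$. Then $y$ lies in the hyperplane $\mathcal T=\{y:\sum_i\sqrt{p_i}\,y_i=0\}$. The model becomes a compact set $S\subset\mathcal T$ containing $0$, and $\widehat P_n=Q_x$ with $x_i=\varepsilon_i(N_i-np_i)$.

**Lemma 2.1.** Both estimates satisfy $nH(\widehat P_n,\widehat Q)^2\le C|x|^2$, and $n\Gamma_n\le C|x|^2$. Moreover, $\mathrm E|x|^2=k-1$, and $\mathrm E|x|^4\le2k^2$ if $n\alpha\ge1$.

*Proof.* We use the standard inequalities $H^2\le D_{\rm KL}$ and $D_{\rm KL}(\widehat P_n,P_o)\le|x|^2/n$. Each estimate has a criterion value no larger than that of $P_o$. With (1), this proves the first claim, and the triangle inequality for $H$ gives the second.

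Write $x=n^{-1/2}\sum_{l\le n}Y_l$. The $Y_l$ are i.i.d. and centered, their covariance is the projection on $\mathcal T$, and $|Y_l|^2\le1/\alpha$. Hence $\mathrm E|x|^2=k-1$ and $\mathrm E|x|^4\le(k-1)^2+2(k-1)+k/(n\alpha)$. □

### 2.2. Local expansions

For either divergence, put $L(x,y)=nD_\phi(Q_x,Q_y)/\phi''(1)$. Let $\beta=1$ for $D_{\rm KL}$ and $\beta=1-\pi/2$ for $D_{\rm JS}$.

**Lemma 2.2.** There is $\delta_0=\delta_0(\pi)\in(0,1/2)$ such that, if $|x|,|y|,|v|\le\delta_0/\varepsilon$, then
$$L(x,v)-L(x,y)=\tfrac12|x-v|^2-\tfrac12|x-y|^2+O\Big(\varepsilon|x||x|_\infty|v-y|+\varepsilon\sum_i|v_i^3-y_i^3|\Big),\tag{2}$$
$$L(x,0)-L(x,y)=\langle x,y\rangle-\tfrac12|y|^2+\frac\beta3\sum_i\varepsilon_iy_i^3+O\big(\varepsilon|x|_\infty(|x|+|y|)|y|+\varepsilon^2|y|^4\big),\tag{3}$$
$$nD_{\rm JS}(Q_y,Q_v)\asymp|y-v|^2.\tag{4}$$
If $3|x|\le\delta_0/\varepsilon$, every minimizer of $L(x,\cdot)$ on $S$ has norm at most $3|x|$.

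*Proof.* Let $\psi(t)=[\phi(t)-\phi'(1)(t-1)]/\phi''(1)$. Then $\psi''(t)$ equals $1/t$ or $1/[t(1-\pi+\pi t)]$, so $\beta=(3+\psi'''(1))/2$ in both cases. We have
$$L(x,y)=\sum_i\varepsilon_i^{-2}\ell(\varepsilon_ix_i,\varepsilon_iy_i),\qquad \ell(a,b)=(1+b)\,\psi\Big(\frac{1+a}{1+b}\Big).$$
With $t=(1+a)/(1+b)$, Taylor's formula near the origin gives
$$\partial_b\ell=\psi(t)-t\psi'(t)=b-a-\beta b^2+O(a^2+|ab|+|b|^3).$$
In particular, $\partial_b\ell=b-a+O(a^2+b^2)$. Integrating these two expansions in each coordinate gives (3) and (2). Formula (4) follows from (1), since
$$nH(Q_y,Q_v)^2=\sum_i\frac{(y_i-v_i)^2}{(\sqrt{1+\varepsilon_iy_i}+\sqrt{1+\varepsilon_iv_i})^2}.$$

Near the origin, $(a-b)^2/3\le\ell(a,b)\le(a-b)^2$. Suppose that $x\ne0$ and $|y-x|>2|x|$. Let $y^*$ be the point of the segment $[x,y]$ at distance $2|x|$ from $x$. The function $L(x,\cdot)$ is convex, nonnegative and zero at $x$, so
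$$L(x,y)\ge L(x,y^*)\ge\tfrac43|x|^2>L(x,0).$$
Thus $y$ is not a minimizer. If $x=0$, the only minimizer is $0$. □

### 2.3. A Gaussian coupling

Let $Z\sim\mathcal N(0,I_k)$, and let $\Pi$ be the orthogonal projection on $\mathcal T$. The two estimates are far apart only on rare events, so we need a pointwise bound on the coupling error. The next lemma is proved in Appendix A.1.

**Lemma 2.3.** There are a constant $\delta=\delta(\pi)\in(0,\delta_0/6]$, a list $\mathcal U$ of at most $2k$ vectors of length at most one, and a Borel map $z\mapsto x(z)$ with the following properties. The vector $x(Z)$ has the law of the standardized counts. Define
$$\|z\|_*=\max\Big\{\frac{|z|}{\sqrt k},\ \max_{u\in\mathcal U}\frac{|\langle u,z\rangle|}{\ln k}\Big\},\qquad\Omega=\{z:\varepsilon(\sqrt k+|z|)\le\delta\}.$$
If $z\in\Omega$, $m\ge1$ and $\|z\|_*\le m$, then $x=x(z)$ satisfies $|x|\le2|z|+\sqrt k$ and
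$$|x-\Pi z|+\varepsilon(|x|+\sqrt k)|x|_\infty\le Cm^2\varepsilon\sqrt k\,(\ln k)^{3/2}.\tag{5}$$

## 3. BOUNDS FOR PERTURBED PROJECTIONS

In this section $S$ is any nonempty compact subset of the ball $\{|v|\le R\}$ in $\mathbb R^k$, where $R>0$. Let $y(z)$ be a Borel choice of a point of $S$ nearest to $z$, and put
$$\Delta(z,v)=\tfrac12|z-v|^2-\tfrac12|z-y(z)|^2.$$
Given $a,b>0$, call $v\in S$ *admissible at* $z$ if
$$\Delta(z,v)\le a|v-y(z)|+b\sum_i|v_i^3-y_i(z)^3|.\tag{6}$$
Let $r(z)$ be the largest value of $|v-y(z)|$ over admissible $v$.

**Proposition 3.1.** For every $\mu\in\mathbb R^k$,
$$\mathrm E\,r(Z+\mu)\le C\big[aR\sqrt k+bR^3(k\ln k)^{1/4}\big].$$

*Proof.* Put $h=24bR^2$. If $h\sqrt{\ln k}>1$, then $r\le2R\le48bR^3\sqrt{\ln k}$, which suffices. Assume therefore that $h\sqrt{\ln k}\le1$.

The function $F(z)=\max_{v\in S}(\langle z,v\rangle-|v|^2/2)$ is $R$-Lipschitz, and the maximum is attained at $y(z)$. Test the maximum at $z$ with $y(z+w)$, and the maximum at $z+w$ with $y(z)$ and with $v\in S$. This gives
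$$\langle w,y(z+w)-y(z)\rangle\ge F(z+w)-F(z)-\langle w,y(z)\rangle\ge\big(\langle w,v-y(z)\rangle-\Delta(z,v)\big)_+.\tag{7}$$
In particular, $y_i(z-he_i)\le y_i(z)\le y_i(z+he_i)$. Hence all terms of
$$K(z)=\sum_i\big[y_i(z+he_i)^3-y_i(z-he_i)^3\big]$$
are nonnegative.

**Step 1.** Let $v$ be admissible, and abbreviate $y=y(z)$ and $\Delta=\Delta(z,v)$. We claim that
$$\Delta\le2a|v-y|+80bK(z).\tag{8}$$
We may suppose that $\Delta>2a|v-y|$, so that $\Delta\le2b\sum_i|v_i^3-y_i^3|$ by (6). Since $|v_i^3-y_i^3|\le\frac32(v_i^2+y_i^2)|v_i-y_i|$, the indices with $h|v_i-y_i|<2\Delta$ contribute at most $12bR^2\Delta/h=\Delta/2$ to this bound.

For any other index, apply (7) with $w=\operatorname{sgn}(v_i-y_i)he_i$. It shows that the interval $[y_i(z-he_i),y_i(z+he_i)]$ contains the midpoint $\bar y_i=(v_i+y_i)/2$, as well as $y_i$. Also,
$$|v_i^3-y_i^3|=|v_i-y_i|(4\bar y_i^2-2\bar y_iy_i+y_i^2)\le5|v_i-y_i|(\bar y_i^2+y_i^2)\le20|\bar y_i^3-y_i^3|.$$
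These indices therefore contribute at most $40bK(z)$, and (8) follows.

**Step 2.** The formula for the density of a shifted Gaussian vector gives
$$\mathrm EK(Z+\mu)=2e^{-h^2/2}\,\mathrm E\sum_iy_i(Z+\mu)^3\sinh(hZ_i)\le2R^3h\,\mathrm E\big[|Z|_\infty e^{h|Z|_\infty}\big].$$
We have $\Pr(|Z|_\infty>\sqrt{2\ln(2k)}+t)\le e^{-t^2/2}$ for $t\ge0$, and $h\sqrt{\ln k}\le1$. Consequently
$$\mathrm EK(Z+\mu)\le CbR^5\sqrt{\ln k}.\tag{9}$$

**Step 3.** Let $G$ be an independent copy of $Z$, and put $A_t(z)=\mathrm EF(z+tG)-F(z)$. Take $w=tG$ in the second inequality of (7). Since $\mathrm E(G_1)_+>1/3$,
$$A_t(z)\ge\tfrac13t|v-y(z)|-\Delta(z,v).$$
For $t\ge12a$, this and (8) imply $tr(z)/6\le A_t(z)+80bK(z)$. The Lipschitz property of $F$ yields
$$\mathrm EA_t(Z+\mu)=\mathrm EF(\mu+\sqrt{1+t^2}\,Z)-\mathrm EF(\mu+Z)\le\tfrac12t^2R\sqrt k.$$
By (9),
$$\mathrm E\,r(Z+\mu)\le C\big(tR\sqrt k+b^2R^5\sqrt{\ln k}/t\big).$$
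The choice $t=12a+bR^2(\ln k/k)^{1/4}$ completes the proof. □

Uniformity in $\mu$ lets us localize this bound.

**Lemma 3.2.** Let $g\ge0$ be a Borel function with $\mathrm Eg(Z+\mu)\le B$ for all $\mu$. Then $\mathrm E[g(Z)2^{\|Z\|_*}]\le CB$.

*Proof.* For a random shift $\mu$ independent of $Z$, let $w(z)=\mathrm E\exp(\langle\mu,z\rangle-|\mu|^2/2)$. Then $\mathrm E[g(Z)w(Z)]=\mathrm Eg(Z+\mu)\le B$.

For $\mu\sim\mathcal N(0,I_k/k)$,
$$w(z)=(1+1/k)^{-k/2}e^{|z|^2/(2k+2)}\ge c\,2^{|z|/\sqrt k}.$$
For $\mu$ drawn uniformly from $\mathcal U$ with a random sign, and $t=\max_{u\in\mathcal U}|\langle u,z\rangle|/\ln k$,
$$w(z)\ge e^{-1/2}\max\{1,k^{t-1}/4\}\ge c\,2^t.$$
Adding the two resulting bounds proves the lemma. □

## 4. THE RATE OF EQUIVALENCE OF THE TWO ESTIMATES

**Proposition 4.1.** Let $n\ge1$, $k\ge2$ and $1\le s\le2$. For every closed model $\mathbb M$ and every $P_o\in\mathbb M$ with $\min_ip_i\ge\alpha>0$,
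$$\mathrm E\,\Gamma_n^{s/2}\le C\Big(\frac kn\Big)^{s/2}\min\Big\{1,\frac{k^{5/4}(\ln k)^{1/4}}{\sqrt{n\alpha}}\Big\}.\tag{10}$$

*Proof.* Lemma 2.1 and Jensen's inequality give $\mathrm E(n\Gamma_n)^{s/2}\le Ck^{s/2}$. We may thus assume $\gamma\le\delta/2$, so that $\varepsilon\sqrt k\le\delta/2$ and $n\alpha\ge1$. Realize the data as $x(Z)$.

**Step 1.** Markov's inequality for $|Z|^4$ gives $\Pr(Z\notin\Omega)\le C\varepsilon^4k^2\le C\gamma^2$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$\mathrm E[(n\Gamma_n)^{s/2};Z\notin\Omega]\le Ck^{s/2}\gamma.$$

**Step 2.** For $m=1,2,\dots$, let
$$\Omega_m=\{z\in\Omega:m-1\le\|z\|_*<m\},\qquad R_m=9m\sqrt k,\qquad S_m=S\cap\{|v|\le R_m\}.$$
Fix $z\in\Omega_m$. Let $v$ represent either estimate, and let $y$ be the chosen point of $S_m$ nearest to $z$. By Lemmas 2.2 and 2.3, $|v|\le3|x|\le\min\{R_m,\delta_0/\varepsilon\}$, so $v\in S_m$. Also $|y|\le2|z|\le\delta_0/\varepsilon$, because $0\in S_m$.

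Since $v-y\in\mathcal T$,
$$\tfrac12|z-v|^2-\tfrac12|z-y|^2=\tfrac12|x-v|^2-\tfrac12|x-y|^2+\langle x-\Pi z,v-y\rangle.$$
Now use $L(x,v)\le L(x,y)$, (2) and (5). They show that $v$ is admissible at $z$ for the set $S_m$, with
$$a=Cm^2\varepsilon\sqrt k(\ln k)^{3/2},\qquad b=C\varepsilon.$$
Let $r_m$ be the corresponding function from Section 3. Both estimates lie within $r_m(z)$ of $y$, so $n\Gamma_n\le Cr_m(z)^2$ by (4).

**Step 3.** By Proposition 3.1, for all $\mu$,
$$\mathrm E\,r_m(Z+\mu)\le Cm^3\varepsilon\big[(k\ln k)^{3/2}+k^{7/4}(\ln k)^{1/4}\big]\le Cm^3\sqrt k\,\gamma.$$
Since $r_m\le2R_m$, Lemma 3.2 gives
$$\mathrm E[(n\Gamma_n)^{s/2};Z\in\Omega]\le C\sum_{m\ge1}R_m^{s-1}2^{-m}m^3\sqrt k\,\gamma\le Ck^{s/2}\gamma.$$
Together with Step 1, this proves (10). □

The cases $s=1$ and $s=2$, combined with (1), give the following.

**Corollary 4.2.** Under the same assumptions, for any choice of the estimates,
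$$\mathrm E\,V(\widehat Q_{\rm JS},\widehat Q_{\rm ML})\le C\,\frac{k^{7/4}(\ln k)^{1/4}}{n\sqrt\alpha},\qquad \mathrm E\,D_{\rm JS}(\widehat Q_{\rm JS},\widehat Q_{\rm ML})\le C\,\frac{k^{9/4}(\ln k)^{1/4}}{n^{3/2}\sqrt\alpha}.$$

For fixed $P_o$, the second bound is summable in $n$, so it implies the almost sure equivalence in [9, Proposition 5.2]. The consistency statement of that proposition follows from Lemma 2.1 and the strong law of large numbers.

## 5. SHARPNESS OF THE RATE

### 5.1. A matching lower bound

**Proposition 5.1.** There are $\gamma_0>0$ and $k_0$, depending only on $\pi$, with the following property. Let $k\ge2$, $0<\alpha\le1/k$, $\gamma\le\gamma_0$ and $P_o=(\alpha,\dots,\alpha,1-(k-1)\alpha)$. Then there is a finite model containing $P_o$, all of whose members have full support, such that
$$\Pr(\Gamma_n\ge ck/n)\ge c\gamma.$$
Hence $\mathrm E\,\Gamma_n^{s/2}\ge c(k/n)^{s/2}\gamma$ for $1\le s\le2$. For $k\ge k_0$, these bounds hold for $D_{\rm JS}(\widehat Q_{\rm JS},\widehat Q_{\rm ML})$ under every choice of minimizers.

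The proof uses two distant sets that often fit a Gaussian vector almost equally well. They are constructed in Appendix A.2.

**Lemma 5.2.** For all large $d$ there are finite nonempty sets $B_0,B_1\subset[-1,1]^d$, at distance at least $\sqrt d/200$ from each other, with the following property. Put $F_i(z)=\max_{w\in B_i}(\langle z,w\rangle-|w|^2/2)$. Then a standard Gaussian vector $G$ satisfies
$$\min\{F_0(G),F_1(G)\}\ge d/3200,\qquad|F_0(G)-F_1(G)|\le8\tag{11}$$
with probability at least $1/20$.

*Proof of Proposition 5.1.* We take $k_0$ sufficiently large and $\gamma_0$ sufficiently small. Steps 1–4 concern $k\ge k_0$.

**Step 1. The model.** Let $d=\lfloor(k-1)/9\rfloor$, and choose $3d$ disjoint triples among the first $k-1$ coordinates. On the first $d$ triples, define vectors $f_1,\dots,f_d$ with entries $(2,-1,-1)/\sqrt6$. On the next $d$, define $g_1,\dots,g_d$ with entries $(-2,1,1)/\sqrt6$. The vectors with entries $(2,-1,-1)/\sqrt6$ on the last $d$ triples span a copy of $\mathbb R^d$, in which we place $B_0$ and $B_1$. These $3d$ vectors are orthonormal and lie in $\mathcal T$. Subscripts of $B$ and $F$ are read modulo two.

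Define $\lambda$ by $1-\Phi(\lambda)=1/d$, so that $\lambda\asymp\sqrt{\ln k}$. Put
$$R=\sqrt{d/3200},\qquad\omega=10\sqrt{\lambda/R},\qquad J=\lfloor1/(2\omega)\rfloor.$$
For $0\le j\le J$, let
$$\vartheta_j=\tfrac12+j\omega,\qquad b_j=\lambda+R\cos\vartheta_j,\qquad b_j'=\lambda+R\sin\vartheta_j.$$
The set $S$ consists of $0$ and all points
$$y=b_jf_i+b_j'g_l+w,\qquad0\le j\le J,\quad1\le i,l\le d,\quad w\in B_j.$$
We call $j$ the *level* of $y$. All points satisfy $|y|\le C\sqrt k\le\delta_0/\varepsilon$, so they represent distributions with full support. Points at adjacent levels are at distance at least $\sqrt d/200$.

Let $\kappa_j=(b_j^3-b_j'^3)/(3\sqrt6)$ and $\tau_j=\varepsilon(\kappa_j-\kappa_{j+1})$. Differentiating in the angle, which lies in $[1/2,1]$, we obtain
$$\tau_j\asymp\varepsilon R^3\omega\asymp\gamma.\tag{12}$$
In particular, $0<\tau_j\le1$ when $\gamma_0$ is small.

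**Step 2. The criteria.** Suppose that $\|z\|_*\le6$, which implies $z\in\Omega$. A point at level $j$ has $\frac13\sum_iy_i^3=\kappa_j+O(k)$. By (3), (5) and $\varepsilon k\le1$, uniformly over such points,
$$L(x,0)-L(x,y)=\langle z,y\rangle-\tfrac12|y|^2+\beta\varepsilon\kappa_j+O\big(\gamma k^{-1/4}(\ln k)^{5/4}\big).\tag{13}$$

Let $z_0$ be the component of $z$ in the copy of $\mathbb R^d$. Set $U=\max_i\langle z,f_i\rangle$ and $U'=\max_l\langle z,g_l\rangle$, and write
$$(U-\lambda,U'-\lambda)=\rho(\cos\vartheta,\sin\vartheta).$$
Without the error term, the maximum of (13) over level $j$ is
$$W_\beta(j)=\tfrac12(U^2+U'^2-\rho^2-R^2)+R\rho\cos(\vartheta-\vartheta_j)+F_j(z_0)+\beta\varepsilon\kappa_j.$$
Thus $W_\beta(j+1)-W_\beta(j)=\Lambda_j(\vartheta)-\beta\tau_j$, where
$$\Lambda_j(\vartheta)=2R\rho\sin(\omega/2)\sin(\vartheta-\vartheta_j-\omega/2)+F_{j+1}(z_0)-F_j(z_0).$$

**Step 3. Disagreement.** Suppose also that $z_0$ satisfies (11) and that $1/\lambda\le\rho\le2/\lambda$. Since $R\omega/\lambda=100/\omega$, the derivative of $\Lambda_j$ on $[1/2,1]$ lies between $50/\omega$ and $200/\omega$. Hence
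$$\Lambda_j(\vartheta_j)\le-17,\qquad\Lambda_j(\vartheta_{j+1})\ge17.$$
For $0\le j<J$, the interval
$$I_j=\{\vartheta\in(\vartheta_j,\vartheta_{j+1}):(1-\pi/3)\tau_j\le\Lambda_j(\vartheta)\le(1-\pi/6)\tau_j\}$$
therefore has length at least $\pi\tau_j\omega/1200$. These intervals depend on $z$ only through $z_0$ and $\rho$. By (12), their total length is at least $c\gamma$.

Let $\vartheta\in I_j$. For both values of $\beta$, the increments of $W_\beta$ with index below $j$ are at least $16$, and those with index above $j$ are at most $-17$. The increment with index $j$ is at most $-\pi\tau_j/6$ when $\beta=1$, and at least $\pi\tau_j/6$ when $\beta=1-\pi/2$.

Thus $W_1$ is maximal at $j$ and $W_{1-\pi/2}$ is maximal at $j+1$, each with a margin of at least $c\gamma$. For large $k$, this margin exceeds twice the error in (13). The point $0$ is not a minimizer, since
$$W_\beta(j)\ge d/6400-\rho^2/2-C\varepsilon R^3\ge ck.$$
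So every MLE has level $j$, and every minimum JSD estimate has level $j+1$. By (4), $D_{\rm JS}(\widehat Q_{\rm JS},\widehat Q_{\rm ML})\ge ck/n$.

**Step 4. The probability.** Now take $z=Z$. Gaussian tail bounds show that every fixed orthogonal projection of $Z$ has $\|\cdot\|_*\le2$ with probability $1-o(1)$ as $k\to\infty$, uniformly in the projection. Hence, with probability at least $1/25$, the component $z_0$ satisfies both (11) and $\|z_0\|_*\le2$.

The variables $z_0,U,U'$ are independent. Since $\Phi'(\lambda)\ge\lambda(1-\Phi(\lambda))=\lambda/d$, the common density $d\,\Phi(t)^{d-1}\Phi'(t)$ of $U$ and $U'$ is at least $c\lambda$ on $[\lambda,\lambda+2/\lambda]$. Given such a $z_0$, integration in polar coordinates shows that the event
$$1/\lambda\le\rho\le2/\lambda,\qquad\vartheta\in\bigcup_jI_j$$
has probability at least $c\gamma$.

On this event, condition further on $U,U'$ and on the maximizing indices $i,l$. For large $k$ we have $\|Uf_i+U'g_l\|_*\le2$. The remainder $Z-z_0-Uf_i-U'g_l$ is distributed as an orthogonal projection of $Z$ conditioned on an event of probability $\Phi(U)^{d-1}\Phi(U')^{d-1}\ge e^{-2}$. It therefore has $\|\cdot\|_*\le2$ with conditional probability at least $1/2$, and then $\|Z\|_*\le6$. All requirements of Steps 2 and 3 thus hold with probability at least $c\gamma$.

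**Step 5. The case $k<k_0$.** Here $\gamma\asymp\varepsilon$, $\alpha\le1/2$, and $n\alpha\ge\gamma_0^{-2}$ is large. Let $j=\lceil n\alpha+\sqrt{n\alpha}\rceil<n$. The function
$$t\mapsto j\ln\frac t\alpha+(n-j)\ln\frac{1-t}{1-\alpha}$$
is positive at $j/n$ and tends to $-\infty$ as $t\to1$. Let $t\in(j/n,1)$ be a root. Let $Q$ give mass $t$ to the first category and be proportional to $P_o$ on the others, and take $\mathbb M=\{P_o,Q\}$.

When $N_1=j$, both members are MLEs, so $\Gamma_n\ge c(\sqrt t-\sqrt\alpha)^2\ge c/n$ by (1). Stirling's formula gives $\Pr(N_1=j)\ge c\varepsilon$. □

### 5.2. The threshold for uniform equivalence

**Corollary 5.3.** Fix $s\in[1,2]$. Let $k\ge2$ and $\alpha\le1/k$ depend on $n$, with $n\alpha\to\infty$. Then $\mathrm E(n\Gamma_n)^{s/2}\to0$, uniformly over all closed models and all $P_o\in\mathbb M$ with $\min_ip_i\ge\alpha$, if and only if
$$k^{s+5/2}\sqrt{\ln k}=o(n\alpha).$$

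*Proof.* The condition says that $k^{s/2}\gamma\to0$, so it is sufficient by (10). Along indices with $\gamma\le\gamma_0$, it is necessary by Proposition 5.1.

Suppose that $\gamma>\gamma_0$ along a subsequence. Let $k'<k$ be the largest alphabet size whose value $\gamma'$ is at most $\gamma_0$. Then $k'\to\infty$, and eventually $\gamma'\ge\gamma_0/2$. The model constructed above for $k'$ categories keeps the last probability constant. Split the last category into $k-k'+1$ categories with constant probabilities, each at least $\alpha$. Both criteria change only by terms independent of the candidate distribution, and $\Gamma_n$ is unchanged. For this model, $\mathrm E(n\Gamma_n)^{s/2}\ge c(k')^{s/2}$, which does not tend to zero. □

### 5.3. An example with a fixed model

The models in Proposition 5.1 depend on $n$. Both powers of $n$ in Corollary 4.2 are also attained by a single model with one corner.

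**Example 5.4.** Let $P_o$ be uniform on three categories, $f=(1,-1,0)/\sqrt2$, $g=(1,1,-2)/\sqrt6$, and
$$\mathbb M=\{P_o+tf:0\le t\le\tfrac14\}\cup\{P_o+tg:0\le t\le\tfrac14\}.$$
Here $\varepsilon=\sqrt{3/n}$. Put $b=10/\sqrt\pi$, and consider $x=\xi f+\xi'g$ with $b\le\xi'\le2b$ and $|\xi-\xi'|\le1$. For bounded $y$, Taylor's formula gives
$$L(x,y)=\tfrac12|x-y|^2-\frac\varepsilon2\sum_iy_i(x_i-y_i)^2+\frac{\varepsilon\psi'''(1)}6\sum_i(x_i-y_i)^3+O(\varepsilon^2).$$
By convexity, the minimizers on the two segments lie within $O(\varepsilon)$ of $\xi f$ and $\xi'g$. The minima are $L(x,\xi f)+O(\varepsilon^2)$ and $L(x,\xi'g)+O(\varepsilon^2)$. Let $\Lambda$ be the first minimum less the second. For a fixed cubic polynomial $q$,
$$\Lambda_{\rm KL}=\tfrac12(\xi'^2-\xi^2)+\varepsilon q(\xi,\xi')+O(\varepsilon^2),\qquad\Lambda_{\rm JS}=\Lambda_{\rm KL}+\frac{\pi\varepsilon\xi'^3}{6\sqrt6}+O(\varepsilon^2).$$

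Fixing $N_3$ fixes $\xi'$, while $\xi$ runs through a lattice of spacing $\sqrt2\varepsilon$. For large $n$, as $\xi$ increases, $\Lambda_{\rm KL}$ passes from positive to negative values in steps of size at most $5b\varepsilon$. At its first negative value we have $\Lambda_{\rm JS}>0$, since $\pi b^3/(6\sqrt6)>6b$. The two estimates then lie on different segments, with $V\ge cn^{-1/2}$ and $D_{\rm JS}\ge c/n$.

There are at least $c\sqrt n$ such outcomes, and each has probability at least $c/n$ by Stirling's formula. Hence, for all large $n$,
$$\mathrm E\,V(\widehat Q_{\rm JS},\widehat Q_{\rm ML})\asymp n^{-1},\qquad\mathrm E\,D_{\rm JS}(\widehat Q_{\rm JS},\widehat Q_{\rm ML})\asymp n^{-3/2}.$$

## 6. DISCUSSION

For a fixed true distribution with full support, replacing the likelihood by the JSD changes the fitted distribution by an expected amount of order at most $1/n$, whatever closed model contains the truth. Singularities can make the estimates jump apart by $n^{-1/2}$, but only with probability of order $n^{-1/2}$ or less.

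The results concern correctly specified models and exact minimization. They do not include the Monte Carlo error that arises when the model probabilities are simulated. The dependence on $k$ is a worst case, obtained from models with exponentially many points, and the constants have not been optimized. We do not claim that (10) is sharp when $\gamma>\gamma_0$.

## A. APPENDIX: TWO AUXILIARY CONSTRUCTIONS

### A.1. Proof of Lemma 2.3

**Step 1. Binomial quantiles.** Let $X\sim\mathrm{Bin}(\nu,\theta)$ and $\sigma^2=\nu\theta(1-\theta)$. Let $B$ be the least integer with $\Pr(X\le B)\ge\Phi(\zeta)$. We claim that, with absolute constants,
$$|B-\nu\theta-\sigma\zeta|\le C(1+\zeta^2)\qquad\text{if }1+|\zeta|\le c\sigma.\tag{14}$$

Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, and put $g(t)=\operatorname{sgn}(t)\sqrt{2\nu\,\mathrm{kl}(\theta+t/\nu,\theta)}$. The inequalities of Zubkov and Serov [19] state that, for $1\le j\le\nu-2$,
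$$\Phi(g(j-\nu\theta))\le\Pr(X\le j)\le\Phi(g(j+1-\nu\theta)).$$
For $|t|\le\sigma^2/2$,
$$(g^2/2)''(t)=\frac1{\nu\theta+t}+\frac1{\nu(1-\theta)-t}=\sigma^{-2}\big(1+O(|t|/\sigma^2)\big).$$
It follows that $|\sigma g(t)-t|\le C_1t^2/\sigma^2$ in this range, with an absolute constant $C_1$.

Choose integers $j_\pm$ such that $t_\pm=j_\pm-\nu\theta$ lies within one of $\sigma\zeta\pm(8C_1+2)(1+\zeta^2)$. If $c$ is small, then $|t_\pm|\le2\sigma(1+|\zeta|)\le\sigma^2/2$ and $2\le j_\pm\le\nu-2$. Therefore $g(t_-)<\zeta<g(t_+)$. The cited inequalities give $j_-\le B\le j_+$, which proves (14).

**Step 2. The construction.** Order the categories so that $p_1\le\dots\le p_k$. For $j<k$, put
$$s_j=\sum_{l\ge j}p_l,\quad\theta_j=\frac{p_j}{s_j}\le\frac12,\quad w_j=\sum_{l\ge j}\sqrt{p_l}\,e_l,\quad u_j=\frac{\sqrt{p_j}\,e_j-\theta_jw_j}{\sqrt{p_j(1-\theta_j)}}.$$
The $u_j$ form the Helmert orthonormal basis of $\mathcal T$, and $u_l\perp w_j$ for $l\ge j$. Let $\mathcal U$ consist of the $u_j$ and the $\Pi e_i$.

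Set $\zeta_j=\langle z,u_j\rangle$. Successively define $n_j=n-\sum_{l<j}N_l$, and let $N_j$ be the $\Phi(\zeta_j)$-quantile of $\mathrm{Bin}(n_j,\theta_j)$. Finally, let $N_k=n-\sum_{l<k}N_l$. For $z=Z$, the $\zeta_j$ are independent and standard normal, so $N$ has the required multinomial law. The coordinates of $x$ in this basis are
$$\xi_j=\langle x,u_j\rangle=\frac{N_j-\theta_jn_j}{\sqrt{np_j(1-\theta_j)}}.$$

**Step 3. The error.** Let $z\in\Omega$, with $\delta$ small, and put $D=2|z|+\sqrt k$. We prove by induction that $|\xi_j|\le2|\zeta_j|+1$. If this holds for all indices below $j$, then $\sum_{i<j}\xi_i^2\le D^2$. Since
$$n_j-ns_j=\sqrt n\,\langle x,w_j\rangle=\sqrt n\sum_{i<j}\xi_i\langle u_i,w_j\rangle,$$
we obtain
$$\Big|\frac{n_j}{ns_j}-1\Big|\le\frac D{\sqrt{ns_j}}\le\frac{\varepsilon D}{\sqrt{k-j+1}}\le2\delta.$$
The binomial variance at stage $j$ is thus at least $1/(4\varepsilon^2)$, and (14) applies. It gives
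$$|\xi_j-\zeta_j|\le\frac{\varepsilon D|\zeta_j|}{\sqrt{k-j+1}}+C\varepsilon(1+\zeta_j^2).\tag{15}$$
For small $\delta$, the right side is at most $1+|\zeta_j|$. This closes the induction and shows that $|x|\le D$.

Now let $\|z\|_*\le m$, so that $D\le3m\sqrt k$ and $|\zeta_j|\le m\ln k$. Taking Euclidean norms in (15) yields
$$|x-\Pi z|\le Cm^2\varepsilon\sqrt k(\ln k)^{3/2}.$$
Finally, $|x|_\infty\le m\ln k+|x-\Pi z|$ and $\varepsilon(|x|+\sqrt k)\le\min\{2\delta,4m\varepsilon\sqrt k\}$. These bounds give (5). □

### A.2. Proof of Lemma 5.2

Let $\eta=1/40$ and $\nu=\lceil e^{d/4}\rceil$. Form $B_0$ and $B_1$ independently, each from $\nu$ independent uniform points of $[-\eta,\eta]^d$. A ball of radius $t\sqrt d$ in $\mathbb R^d$ has volume at most $(4.2t)^d$. Hence the two sets are closer than $\eta\sqrt d/5$ with probability at most $\nu^2(0.42)^d=o(1)$.

Fix $z$ with $|z|\le2\sqrt d$ and with at least $\lceil d/10\rceil$ coordinates of modulus at least $1/2$. A standard Gaussian vector has these properties with probability $1-o(1)$. For a uniform point $w$ of the cube, let
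$$T(t)=\Pr(\langle z,w\rangle-|w|^2/2\ge t).$$
The function $T$ is continuous, with $T(-d)=1$ and $T(d)=0$. It is proportional to a marginal of the indicator of a convex set of pairs $(t,w)$. Marginals of log-concave functions are log-concave [15], so $T$ is log-concave.

Require $\operatorname{sgn}(z_i)w_i\ge\eta/2$ on $\lceil d/10\rceil$ of the large coordinates, and require the sum of the other terms $z_iw_i$ to be nonnegative. Then $\langle z,w\rangle\ge d/1600$, while $|w|^2/2\le d/3200$. Thus, for large $d$,
$$T(d/3200)\ge\tfrac12\,4^{-\lceil d/10\rceil}>1/\nu.$$

Choose $t_*\in(d/3200,d)$ with $T(t_*)=1/\nu$. The chord of $\ln T$ over $[-d,t_*]$ has slope at most $-1/8$. By concavity, $T(t_*+8)\le1/(e\nu)$. Each $F_i(z)$ therefore lies in $[t_*,t_*+8)$ with probability at least
$$\Big(1-\frac1{e\nu}\Big)^\nu-\Big(1-\frac1\nu\Big)^\nu\ge1-\frac2e>\frac14.$$
By independence, both do so with probability at least $1/16$.

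Averaging over $z$, the probability that the sets are separated and (11) holds is at least $1/16-o(1)$. By Fubini's theorem, some separated pair of sets satisfies (11) with probability at least $1/20$. □

## REFERENCES

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari: Online linear optimization via smoothing. In: Proc. Conference on Learning Theory 2014.

[2] N. Agarwal, A. Gonen, and E. Hazan: Learning in non-convex games with an optimization oracle. In: Proc. Conference on Learning Theory 2019.

[3] M. W. Birch: A new proof of the Pearson–Fisher theorem. Ann. Math. Statist. *35* (1964), 817–824.

[4] G. Carlier, A. Delalande, and Q. Mérigot: Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

[5] A. V. Carter: Deficiency distance between multinomial and multivariate normal experiments. Ann. Statist. *30* (2002), 708–730.

[6] S. Chatterjee: Superconcentration and Related Topics. Springer, Cham 2014.

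[7] H. Chernoff: On the distribution of the likelihood ratio. Ann. Math. Statist. *25* (1954), 573–578.

[8] J. Corander, U. Remes, I. Holopainen, and T. Koski: Nonparametric likelihood-free inference with Jensen–Shannon divergence for simulator-based models with categorical output. arXiv:2205.10890, 2022.

[9] J. Corander, U. Remes, and T. Koski: On the Jensen–Shannon divergence and the variation distance for categorical probability distributions. Kybernetika *57* (2021), 879–907.

[10] G. Geenens, I. Kojadinovic, and T. Martini: On the differentiability of $\phi$-projections in the discrete finite case. arXiv:2407.05997, 2024.

[11] C. J. Geyer: On the asymptotics of constrained M-estimation. Ann. Statist. *22* (1994), 1993–2010.

[12] J. Komlós, P. Major, and G. Tusnády: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Geb. *32* (1975), 111–131.

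[13] B. G. Lindsay: Efficiency versus robustness: the case for minimum Hellinger distance and related methods. Ann. Statist. *22* (1994), 1081–1114.

[14] D. Morales, L. Pardo, and I. Vajda: Asymptotic divergence of estimates of discrete distributions. J. Statist. Plann. Inference *48* (1995), 347–369.

[15] A. Prékopa: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) *34* (1973), 335–343.

[16] C. R. Rao: Asymptotic efficiency and limiting information. In: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 531–545.

[17] A. S. Suggala and P. Netrapalli: Online non-convex learning: following the perturbed leader is optimal. arXiv:1903.08110, 2019.

[18] F. Topsøe: Some inequalities for information divergence and related measures of discrimination. IEEE Trans. Inform. Theory *46* (2000), 1602–1609.

[19] A. M. Zubkov and A. A. Serov: A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. *57* (2013), 539–544. See also arXiv:1207.3838.
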